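# Nearly Optimal Interpretations in Elastic Composition Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

To interpret an image is to decide which of its elements belong together, and as what. Geman, Potter and Chi ([14]) made this decision into an optimization problem. Points are composed into parts, parts into larger parts, and the best interpretation is the one with the shortest description. They regarded the optimum as usually intractable, used a greedy search in its place, and called for better methods.

Later work has relied on greedy search (Jin and Geman [16]), Markov chain sampling (Tu et al. [20]), and belief propagation (Chua and Felzenszwalb [8]), without a worst-case guarantee in polynomial time. Guarantees do exist for rigid templates (Eppstein et al. [10]), and for tree-structured objects whose parts may reuse the same data (Felzenszwalb and Huttenlocher [12]). The difficulty in a scene is that the points come in no order, the objects may be deep and interleaved, and every point must be explained exactly once.

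This paper gives an approximation scheme for that problem. The image consists of $n$ points on an $M\times M$ grid. The grammar is fixed and finite, and may be recursive and ambiguous. Each part has a position and a scale, and each link from a part to a constituent has a code length. The main assumption, *elasticity* (§3.2), is that this code length is finite and responds to displacements no faster than the $p$-th power of the link's span, or its logarithm when $p=0$. The results are as follows.

1. For $0\le p\le 1$ and fixed $\varepsilon>0$, a deterministic algorithm, polynomial in $n$ and $M$, competes with every interpretation up to $\varepsilon$ times the sum of the $p$-th powers of its spans (Theorem 3.1). For exponentially distributed displacements, this gives the minimum description length within a factor arbitrarily close to one.

2. For $p=0$, which includes scale-invariant rules with power-law tails, the loss is at most $\varepsilon$ *bits per point*. This remains true without a Markov property: every composition may carry a further cost that is a fixed, bounded, continuous function of the entire tree beneath it, in relative coordinates (Theorem 6.1).

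3. The range of exponents is sharp. For every rational $p>1$, including the Gaussian case $p=2$, there is a fixed grammar, with restrictions on which parts may stand alone, for which no constant factor is attainable unless P = NP (Theorem 6.3).

The case $p=1$ has a consequence outside of vision. The shortest tree or tour through given points in the plane, subject to any fixed finite-state constraint, has a polynomial-time approximation scheme (Corollary 6.2). This includes spanning trees of maximum degree three or four, for which the best results I know are a quasi-polynomial scheme (Arora and Chang [2]) and constant factors (see Chan [7]). It also includes tours that alternate between two colors, and pickup-and-delivery tours of fixed capacity, for which I know of no earlier polynomial scheme (see Chalasani and Motwani [6] for constant factors).

The algorithm uses Arora's randomly shifted dissection ([1]). His scheme and its relatives (Mitchell [19], Kisfaludi-Bak et al. [17]; for negatively curved spaces, Krauthgamer and Lee [18]) reroute a solution so that it crosses each boundary only a few times. A grammar can make that impossible. The replacement here, Proposition 4.2, leaves the crossings in place and shortens their description. Three other ideas are borrowed: grouping links by pairs of cells (Callahan and Kosaraju [5]), recovering a derivation from its rule counts (Esparza [11]), and handling connectivity by linear algebra (Bodlaender et al. [4]). Das and Mathieu ([9]) used rounded counts in a quasi-polynomial scheme for vehicle routing.

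Some limits should be stated at the outset. Code lengths are taken as input, so the problem of computing the "wins" of [14] is not addressed. Hard geometric thresholds, such as those in the experiments of [14], are not elastic. The guarantee concerns description length, not resemblance to the optimal parse. Finally, the degree of the polynomial depends on the grammar and on $\varepsilon$, and is far too large for practice.

## 2 Example: A Stroke of Two Colors

The ideas can be seen in a small case. A pen leaves red and blue dots in alternation, the order of the dots is lost, and each step costs a number of bits proportional to its length. We want the cheapest stroke through all of the dots.

Divide the page into quarters, divide these again, and try to solve the problem square by square. What must one square know about its neighbors? If the red dots lie to the left of a dividing line and the blue dots to the right, every step crosses the line, and no rerouting will change this.

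However, two red-to-blue steps with nearly the same ends are interchangeable. We may exchange their continuations at little cost and without breaking the alternation. So we sort the steps into *bundles* according to the rough positions of their ends, and record only the number in each bundle, its *load*. After a random shift of the dividing lines, about $m\approx\log M$ bundles per line are enough, for a fixed accuracy.

This leaves about $n^m$ load vectors, which is too many. Suppose that $\nu$ steps cross the line. Round every load down to a multiple of about $\nu/m$. There are only $2^{O(m)}$ possible outcomes, a polynomial in $M$. The remainders cannot be thrown away, because the stroke needs every step. They are passed instead to bundles twice as wide, where the rounding is repeated with a finer unit. There are half as many of these bundles, and both the number of bits recorded and the cost incurred turn out to be convergent series. (The same phenomenon underlies the fact that a distribution function on $[0,1]$ can be described to $L^1$ accuracy $1/m$ with $O(m)$ bits; see Birman and Solomjak [3].)

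Lastly, loads that agree from square to square might describe a short stroke together with some closed loops. These must be excluded without listing the roughly $m^m$ ways in which the bundles can be connected.

## 3 Elastic Systems

### 3.1 Objects and Description Lengths

Logarithms are to base two, $M$ is a power of two, and $|\cdot|$ is the maximum norm on the plane. A *pose* is a pair $g=(x,s)$, where the scale $s\le M$ is a power of two and the position $x$ belongs to $\{0,\dots,M-1\}^2\cap s\mathbb Z^2$. For poses $g=(x,s)$ and $h=(y,t)$, put

$$\|g-h\|=|x-y|+|s-t|,\qquad d(g,h)=|x-y|+s+t.$$

We call $d(g,h)$ the *span* of the pair. It is at least 2.

A *primitive* is a pair $(x,a)$, where $x$ is a grid point and $a$ is one of finitely many *marks*. An *image* is a multiset of $n\ge1$ primitives.

> **Definition.** A **grammar** is a finite set of *rules*. Each rule has its own finite list of *slots*, and may carry a mark. A rule without a mark has at least two slots.
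>
> An **object** is a finite tree in which every node has a rule and a pose, and has one daughter for each slot of its rule. A node whose rule carries the mark $a$ must have a pose of the form $(x,1)$, and it yields the primitive $(x,a)$. An **interpretation** is a finite collection of objects that together yield exactly the image.

The edges of the trees are called *links*. Let $E$ be the set of all slots, and say that a root occupies the special slot $0$. The *description length* of an interpretation $\sigma$ is

$$L(\sigma)=\sum_{\text{nodes}}c(e,r,g)+\sum_{\text{links}}\varphi_e(g,h).\tag{1}$$

In the first sum, $e$, $r$ and $g$ are the slot, rule and pose of the node. In the second, $g$ is the pose of the mother, and $e$ and $h$ are the slot and pose of the daughter. The node costs $c\in\mathbb Q\cup\{+\infty\}$ and link costs $\varphi_e\in\mathbb Q$ are given as tables.

**Remarks.**

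1. The node costs are arbitrary. Labels and other finite-valued attributes are expressed by setting $c(e,r,g)=\infty$ when rule $r$ may not occupy slot $e$. Clutter is expressed by marked rules without slots.

2. Suppose that a root's label and pose are drawn from a distribution $Q$, that each node draws a rule given its label and pose, and that its daughters draw their poses independently from distributions $Q_e(\cdot\,|g)$. When the trees are almost surely finite, this is a context-free compositional measure whose labels include the poses. By equations (3) and (8) of [14], the negative log probability of a scene has the form (1), up to a constant. Minimizing $L$ is then maximum *a posteriori* interpretation.

3. An interpretation has $n$ marked nodes. Every leaf is marked and every unmarked node branches, so there are fewer than $2n$ nodes and fewer than $2n$ links.

### 3.2 Elasticity

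> **Definition.** The link costs are **$p$-elastic**, with constant $C$, if for every slot $e$ and all poses $g,h,g',h'$,
> $$\varphi_e(g',h')\le\varphi_e(g,h)+C\int_d^{d+\Delta}u^{p-1}\,du,\tag{2}$$
> where $d=d(g,h)$ and $\Delta=\|g-g'\|+\|h-h'\|$.

When $p=1$ this says that $\varphi_e$ is Lipschitz. When $p=0$, moving the ends of a link by a small fraction of its span costs a small number of bits, whatever the span. No symmetry, convexity or triangle inequality is assumed.

**Theorem 3.1** *Fix a grammar and numbers $C,\varepsilon>0$. There is a deterministic algorithm, polynomial in $n$, $M$ and the bit length of the tables, with the following property. Suppose that the link costs are $p$-elastic with constant $C$ for some $p\in[0,1]$, and that the image has an interpretation of finite length. Then the algorithm returns an interpretation $\hat\sigma$ such that, for every interpretation $\sigma$,*

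$$L(\hat\sigma)\le L(\sigma)+\varepsilon\sum_{\text{links of }\sigma}d(g,h)^p.\tag{3}$$

The proof occupies §4 and §5.

**Remarks.**

1. Real costs can be rounded. If $\Delta\ne0$, the integral in (2) is at least $1/(3M)$. Changing the table entries by at most $\eta\le1/(6M)$ therefore raises $C$ by at most one, and changes $L$ by at most $4n\eta$.

2. Exact minimization is NP-hard. The cost $\min(|x-y|_1+s+t,\,4)$, with $|\cdot|_1$ the $\ell^1$ norm, is $p$-elastic for all $p\in[0,1]$. Take $n$ distinct points, two of them marked as the ends of a stroke. A stroke through all of them costs $3(n-1)$ exactly when it is a Hamiltonian path of their grid graph, and deciding whether one exists is NP-complete ([15]).

### 3.3 Examples

**1. Scale-Invariant Rules.** The *relative coordinates* of a link are

$$b(g,h)=\frac{(y-x,\;s,\;t)}{d(g,h)}.$$

They are unchanged by translation and dilation. They lie on the unit sphere of the norm $|(u,v,w)|=|u|+|v|+|w|$, in which the numerator has length $d$. Moving the ends changes the numerator by at most $\Delta$, so

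$$|b(g',h')-b(g,h)|\le2\min(1,\Delta/d)\le2\log(1+\Delta/d).\tag{4}$$

Also $d(g',h')\le d+\Delta$. Hence $\gamma\log d+f(b)$ is 0-elastic for every $\gamma\ge0$ and every Lipschitz function $f$, with a constant that does not depend on $M$.

Now take

$$Q_e(h|g)\propto(s/d)^{\alpha_e}\,(t/d)^{\beta_e}\,2^{-f_e(b)},\qquad\alpha_e,\beta_e\ge0,$$

where the Lipschitz function $f_e$ describes the preferred placement of the constituent. Then $-\log Q_e$ equals $(\alpha_e+\beta_e)\log d+f_e(b)$ plus terms that depend on only one of the two poses. Those terms go into the node costs. Since there are fewer than $2n$ links, Theorem 3.1 gives $L(\hat\sigma)\le\min L+2\varepsilon n$.

**2. Exponential Displacements.** Let $M\ge2$, allow only scale one, and take $Q_e(y|x)\propto2^{-\lambda_e|y-x-o_e|}$, with a fixed offset $o_e$ and rate $\lambda_e>0$. The link cost $\lambda_e|y-x-o_e|$ is 1-elastic. Comparing $y$ with one of its neighbors, and also with $x$, gives

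$$-\log Q_e(y|x)\ge\max\{\log(1+2^{-\lambda_e}),\ \lambda_e(|y-x|-2|o_e|)\}\ge\kappa d$$

for a constant $\kappa>0$. The other code lengths in Remark 2 of §3.1 are nonnegative. So (3) gives $L(\hat\sigma)\le(1+\varepsilon/\kappa)\min L$.

## 4 Bundles

From here through §5, $K$ and $m$ are the least powers of two satisfying

$$K\ge\max(4,\,16C/\varepsilon),\qquad m\ge5K^2(\log M+2).$$

Thus $K$ is a constant and $2^m$ is polynomial in $M$.

### 4.1 Squares and Zones

Choose a *shift* $\xi\in\{0,\dots,M-1\}^2$. Start from $[0,2M)^2-\xi$, which contains the grid, and quarter it repeatedly down to side one. The word *square* will always refer to this dissection. The *home* of a pose $(x,s)$ is the square of side $s$ containing $x$. A square is the home of at most one pose.

There are two kinds of *zone*. Each pose $g$ forms a zone $\{g\}$, with the same home as $g$. Each square $S$ is the home of a zone $[S]$, consisting of all poses whose homes are contained in $S$. The two kinds are kept formally distinct. Zones form a tree, in which the zone $Z^+$ above $Z=\{g\}$ is $[\text{home of }g]$, and the zone above $[S]$ is $[\text{parent of }S]$.

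For a power of two $\rho\le2M$, called a *resolution*, define

$$Z_\rho(x,s)=\begin{cases}\{(x,s)\}&\text{if }s>\rho,\\ [S],\ \text{where }S\ni x\text{ has side }\rho,&\text{if }s\le\rho.\end{cases}$$

This zone contains $(x,s)$, and its diameter is at most $2(\rho-1)$.

Given a pair $(g,h)$ of span $d$, let $W$ be the smallest square containing both homes, and let $w$ be its side. A resolution $\rho$ is *admissible* for the pair if

$$\max(1,\ d/K,\ w/m)\le\rho\le w.\tag{5}$$

Since $d\le3w$, the resolution $w$ is always admissible.

> **Definition.** A **bundle** is a quadruple $\beta=(e,\rho,Z,Z')$, where $e\in E$, and $Z=Z_\rho(g)$ and $Z'=Z_\rho(h)$ for some pair $(g,h)$ for which $\rho$ is admissible. Its **price** is the maximum of $\varphi_e$ over $Z\times Z'$.

We say that the bundle *belongs to* $W$. This is unambiguous: since $\rho\le w$, the square $W$ is also the smallest one containing the homes of $Z$ and $Z'$.

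**Proposition 4.1** *If $\rho$ is admissible for $(g,h)$, then both positions lie within distance $K\rho$ of a midline of $W$. For each slot, at most $32K^5w/\rho$ bundles of resolution $\rho$ belong to $W$.*

**Proof.** If neither home is $W$, the homes lie in different quarters of $W$. A midline then separates the two positions, and they are at most $d\le K\rho$ apart. If one home is $W$, then $w\le d\le K\rho$ and the first claim is immediate.

The position of $g$ therefore lies in one of at most $(4K+4)w/\rho$ squares of side $\rho$. Given that square, there are at most $(2K+1)^2$ choices for the square containing the position of $h$. Both scales are at most $K\rho$, so each square leaves at most $1+\log K\le K$ choices of zone. Finally, $(4K+4)(2K+1)^2K^2\le32K^5$ for $K\ge4$. $\square$

### 4.2 Rounding the Loads

A *bundling* of an interpretation chooses an admissible resolution for every link, and so places the link in a bundle. The *load* of a bundle is the number of links placed in it. The *price* of the bundling is (1) with each link cost replaced by the price of its bundle.

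Fix a square $W$ of side $w$. The resolutions of its bundles have the form $\rho=2^jw/m$ with $0\le j\le\log m$, and we call $j$ the *level*. For each slot, there are at most

$$B_j=32K^5m\,2^{-j}$$

bundles at level $j$. At the top level, where $\rho=w$, there is at most one, namely $(e,w,[W],[W])$.

> **Definition.** A vector of loads on the bundles of $W$ is **regular** if no load exceeds $2n$ and the following holds for every slot and every level $j<\log m$. There is a power of two $q\le2n$ such that the loads for that slot and level are multiples of $q$ and their sum is at most $2\cdot4^jB_j\,q$.

**Proposition 4.2** *(a) For each square, the regular load vectors can be listed in time polynomial in $n$ and $M$.*

*(b) Under the hypotheses of Theorem 3.1, every interpretation $\sigma$ has, for some shift, a bundling that is regular at every square and whose price is at most the right side of (3).*

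**Proof.** (a) Fix a slot. Given $q$, the number of choices at level $j$ is at most

$$\binom{2\cdot4^jB_j+B_j}{B_j}\le(9\cdot4^j)^{B_j}\le2^{(2j+4)B_j}.$$

Since $\sum_{j\ge0}(2j+4)2^{-j}=12$, the product over the levels is at most $2^{384K^5m}$. Put $u=\log(4n)$. The values of $q$ can be chosen in at most

$$u^{\log m}\le2^{((\log u)^2+(\log m)^2)/2}\le2^{u+m}=4n\,2^m$$

ways, and the top load in at most $2n+1$ ways. All of these bounds are polynomial, the number of slots is fixed, and the choices can be enumerated directly.

(b) Fix a shift for the moment. By (2), placing a link of span $d$ at resolution $\rho$ overstates its cost by at most $C\,X_d(\rho)$, where

$$X_d(\rho)=\int_d^{d+4(\rho-1)}u^{p-1}\,du.$$

The integrand is nonincreasing because $p\le1$.

Start each link at its least admissible resolution $\rho_0$. By (5), $\rho_0-1\le2(d/K+w/m)$, so

$$X_d(\rho_0)\le8\,d^{p-1}(d/K+w/m).\tag{6}$$

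Since $d+4(\rho-1)\ge\rho$, the effect of doubling a resolution is bounded by

$$X_d(2\rho)-X_d(\rho)\le4\rho^p.\tag{7}$$

Treat each square $W$ and each slot separately, and take the levels $j<\log m$ in increasing order. Suppose that $\nu$ links are now at level $j$, with resolution $\rho$. Let $q$ be the largest power of two not exceeding $\max(1,\nu/(4^jB_j))$. Then

$$\nu\le2\cdot4^jB_j\,q\qquad\text{and}\qquad B_j(q-1)\le4^{-j}\nu.$$

From each bundle remove fewer than $q$ links, so as to leave a multiple of $q$, and give the removed links the resolution $2\rho$. This resolution is admissible for them, since $\rho<w$. Level $j$ now meets the definition of regularity, and it is not changed again.

At most $4^{-j}\nu$ links were moved. By (7), the increase in $\sum X_d$ is covered by charging $4^{1-j}\rho^p$ to each of the $\nu$ links that were present. Each of them has $\rho\ge d/K$, and so

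$$\rho^p\le\rho\,(d/K)^{p-1}\le K\,2^j(w/m)\,d^{p-1}.$$

Summing over $j$, a link is charged at most $8K(w/m)d^{p-1}$. Together with (6), this shows that the final bundling has price at most

$$L(\sigma)+C\sum_{\text{links}}d^{p-1}\left(\frac{8d}{K}+\frac{10Kw}{m}\right).\tag{8}$$

Now choose the shift uniformly at random. For a given link and a power of two $v\le2M$, we claim that $\Pr(w\ge v)\le4d/v$. We may assume $v>4d$. Then both scales are below $v/2$, and $w\ge v$ requires the two positions to lie in different squares of side $v/2$. Each coordinate separates them with probability at most $2d/v$, which proves the claim.

There are $\log M+2$ possible values of $w$, so its mean is at most $4d(\log M+2)$. By the choice of $m$ and $K$, the mean of (8) is at most

$$L(\sigma)+\frac{16C}{K}\sum d^p\le L(\sigma)+\varepsilon\sum d^p.$$

Some shift does at least as well as the mean. $\square$

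## 5 From Loads to Interpretations

### 5.1 Derivations

Fix a shift. We build a network whose *vertices* are a source $*$, the bundles, and two symbols $\mathrm{out}(e,Z)$ and $\mathrm{in}(e,Z)$ for every slot $e\in E$ and zone $Z$. A *move* has one tail, a set of heads, a cost, and a square at which it is located. In the table, $r$ is a rule with slots $e_1,\dots,e_k$, and $\beta=(e,\rho,Z,Z')$ is a bundle.

| Move | Cost | Location |
|---|---|---|
| $*\to\mathrm{out}(e_1,\{g\}),\dots,\mathrm{out}(e_k,\{g\})$ | $c(0,r,g)$ | home of $g$ |
| $\mathrm{in}(e,\{g\})\to\mathrm{out}(e_1,\{g\}),\dots,\mathrm{out}(e_k,\{g\})$ | $c(e,r,g)$ | home of $g$ |
| $\mathrm{out}(e,Z)\to\mathrm{out}(e,Z^+)$ | 0 | home of $Z^+$ |
| $\mathrm{out}(e,Z)\to\beta$ | price of $\beta$ | home of $Z$ |
| $\beta\to\mathrm{in}(e,Z')$ | 0 | home of $Z'$ |
| $\mathrm{in}(e,Z^+)\to\mathrm{in}(e,Z)$ | 0 | home of $Z^+$ |

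The first two rows are the *node moves*. Those of infinite cost are omitted. A node move for a marked rule exists only at scale one, and it yields the corresponding primitive.

Only a bounded number of moves is located at each square. Indeed, a square is the home of at most two zones. A zone occurs in bundles at no more than $\log K$ resolutions, and at each of these it has at most $K(2K+1)^2$ partners, as in the proof of Proposition 4.1.

Making a move removes a token from its tail, unless the tail is $*$, and puts a token on each head. A *derivation* is a sequence of moves that begins and ends with no tokens.

Follow a token created by a node move at pose $g$. It climbs to a zone $Z\ni g$, passes through one bundle $(e,\rho,Z,Z')$, and descends to a pose $h\in Z'$, where a node move for slot $e$ consumes it. It pays at least $\varphi_e(g,h)$ on the way. So a derivation that yields the image defines an interpretation whose length is at most the cost of the derivation. Conversely, a bundling of an interpretation of finite length defines a derivation whose cost is the price of the bundling, and which uses each move at most $2n$ times.

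We need to know when a vector $z$ of move counts comes from a derivation. Call a vertex *used* if it is the tail or a head of a move with positive count. Its *balance* is the number of tokens put on it minus the number removed. The following is due to Esparza ([11]); a proof is included for convenience.

**Proposition 5.1** *Suppose that every vertex other than $*$ has balance zero, and that every used vertex can be reached from $*$ along moves with positive count. Then $z$ is the count vector of a derivation, which can be found in time polynomial in the size of the network and the total count.*

**Proof.** First make all of the moves from $*$. We then maintain the following property: the tail of every remaining move can be reached from a token along remaining moves.

Choose a vertex $v$ holding a token. By the balance condition, some remaining move has tail $v$. If $v$ lies on a cycle of remaining moves, make the first move of a shortest such cycle. Otherwise make any remaining move with tail $v$.

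If $v$ is still the tail of a remaining move, then it can still be reached from a token. In the first case the rest of the cycle leads to it. In the second case, either $v$ still holds a token or, by the balance condition, it is a head of a remaining move. The tail of that move was reachable from a token by a path that avoided $v$, since $v$ lay on no cycle. This path and its token survive.

Now consider a path that led from a token to any other tail. If it avoided $v$, it survives. Otherwise, look at the part after its last visit to $v$. This part begins either with the move just made, whose heads now hold tokens, or with a remaining move from $v$, in which case $v$ is reachable. So the property is preserved. When no tokens are left, it implies that no moves are left. $\square$

It is convenient to certify reachability. A *pointer* to $v$ is a move with positive count that has $v$ among its heads. We view it as an undirected edge between $v$ and the tail of the move.

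> **Definition.** A **solution** is a vector of move counts, each at most $2n$, together with a set of pointers, such that
>
> (a) the node moves yield exactly the image;
>
> (b) every used vertex other than $*$ has balance zero and exactly one pointer to it;
>
> (c) the pointers connect all used vertices to $*$.

By (b) and (c), the pointers form a tree directed away from $*$, so Proposition 5.1 applies to every solution. Conversely, the derivation defined by a bundling gives a solution, with pointers chosen by breadth-first search.

### 5.2 Dynamic Programming

Say that a move is *in* the square $R$ if its location is contained in $R$. The *interface* $\partial R$ consists of $*$ and of the vertices that occur both in a move in $R$ and in a move not in $R$. The other vertices of moves in $R$ are *inner*. The *flux* of a count vector at $R$ is the vector of balances on $\partial R\setminus\{*\}$, computed from the moves in $R$ alone.

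**Proposition 5.2** *For every square $R$, $|\partial R|=O(m)$. One can construct in polynomial time a list $\Lambda_R$ containing the flux at $R$ of every bundling that is regular at all squares.*

**Proof.** Besides $*$, the interface contains only the symbols $\mathrm{out}(e,[R])$ and $\mathrm{in}(e,[R])$, and the bundles for which exactly one of the two zones has its home contained in $R$. Such a bundle belongs to a square $W$ that strictly contains $R$. Its resolution is at most the side $\ell$ of $R$. By Proposition 4.1, a midline of $W$ passes within $K\ell$ of $R$.

Few squares $W$ have this property. Suppose that $W\subsetneq W'$ both contain $R$ and both have a vertical midline within $K\ell$ of it. These midlines are at most $(2K+1)\ell$ apart. They are also at least half the side of $W$ apart, since $W$ lies in a quarter of $W'$. So $W$ has side at most $(4K+2)\ell$. The same holds for horizontal midlines. Allowing for the largest square in each direction, there are at most $\log K+5$ squares $W$.

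Each of them has at most $|E|\sum_jB_j=O(m)$ bundles, which bounds $|\partial R|$. The flux at a bundle is its load, with a sign determined by which of its two moves is in $R$. The flux at each of the other vertices, of which there are at most $2|E|$, lies in $[-2n,2n]$. To form $\Lambda_R$, take all combinations of these integers with regular load vectors for the boundedly many squares $W$, and apply Proposition 4.2(a). $\square$

Call a solution *listed* if its flux at every square $R$ belongs to $\Lambda_R$. The treatment of connectivity in the next proof is that of Bodlaender, Cygan, Kratsch and Nederlof ([4]).

**Proposition 5.3** *A listed solution of least cost, if one exists, can be found in polynomial time.*

**Proof.** A *piece* on $R$ consists of counts, each at most $2n$, and pointers for the moves in $R$, subject to these conditions:

- it yields exactly the part of the image in $R$;
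- its flux at $R$ and at every subsquare is in the corresponding list;
- each used inner vertex has balance zero, has exactly one pointer to it, and is connected by pointers to $\partial R$;
- each interface vertex has at most one pointer to it.

A listed solution restricts to a piece on every square. On the largest square, whose interface is $\{*\}$, pieces are the same as listed solutions.

Let $U$ consist of $*$ and the interface vertices used by a piece. The *signature* of the piece consists of its flux at $R$, the set $U$, and the subset of $U$ that has received pointers. By Proposition 5.2 there are polynomially many signatures. The pointers of the piece also divide $U$ into connected classes. Call this partition $\pi$.

Consider a listed solution with this piece on $R$, and let $\tau$ be the partition of $U$ induced by the pointers outside $R$. By (c), the join $\pi\vee\tau$ has a single block. Moreover, every used vertex that is neither inner nor in $U$ is connected to $U$ by outside pointers. Now substitute another piece with the same signature and with partition $\pi'$. Conditions (a) and (b) are preserved, and all fluxes remain listed. Condition (c) is preserved provided that $\pi'\vee\tau$ has a single block.

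Associate with $\pi$ a vector $\chi_\pi$ over the field of two elements. It is indexed by the subsets of $U$ that contain $*$, and equals one on those that are unions of blocks of $\pi$. If $\pi\vee\tau$ has $k$ blocks, exactly $2^{k-1}$ of these subsets are unions of blocks of both partitions. Hence

$$\langle\chi_\pi,\chi_\tau\rangle=1\iff\pi\vee\tau\text{ has a single block}.\tag{9}$$

Given a family of pieces with one signature, examine them in order of increasing cost. Keep a piece only if its vector is outside the span of the vectors already kept. At most $2^{|U|}$ pieces are kept, a polynomial number. The vector of a discarded piece is a sum of vectors of kept pieces that cost no more. By (9), in any listed solution a discarded piece can be replaced by one of these.

Process the squares from the smallest to the largest. At $R$, combine in all ways one kept piece from each quarter (if $R$ has quarters) with counts and pointers for the boundedly many moves located at $R$ itself. There are polynomially many combinations. Select those that are pieces, sort them by signature, and thin each family as above.

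To see that this is correct, take an optimal listed solution and follow the same order of squares. When $R$ is reached, the restrictions of the solution to its quarters are kept pieces, so its restriction to $R$ is among the combinations. If that piece is discarded, replace it by a kept one. This does not raise the cost or change any move outside $R$. At the largest square, an optimal listed solution is therefore kept. $\square$

**Proof of Theorem 3.1.** For each of the $M^2$ shifts, build the network. The bundles and their prices are found by running through the $O(M^4)$ pairs of poses. Find a listed solution of least cost, and turn it into an interpretation by Proposition 5.1. Return the shortest interpretation obtained.

Let $\sigma$ have finite length. By Propositions 4.2(b) and 5.2, for some shift there is a listed solution whose cost is at most the right side of (3). The interpretation produced for that shift is no longer than this. $\square$

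## 6 The Scope of the Method

### 6.1 Binding Without a Markov Property

A central feature of [14] is that a binding rule may inspect the whole of its constituent trees. We now allow this, at a bounded cost per composition.

The *shape* of an object is its tree of rules, with each link labeled by its relative coordinates. It determines the object up to translation and dilation.

> **Definition.** A function $\psi$ of shapes is **continuous** if for every $\eta>0$ there are $k\ge1$ and $\delta>0$ with the following property. Whenever two shapes have the same rules down to depth $k$, and their corresponding links down to that depth have relative coordinates within $\delta$, their values of $\psi$ differ by at most $\eta$.

Such a function can, for example, reward two constituents for resembling each other at all depths, with weights that decrease summably with depth. Put

$$L^\psi(\sigma)=L(\sigma)+\sum_{\text{nodes }i}\psi(\text{shape of the subtree at }i).$$

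**Theorem 6.1** *Fix a grammar, a bounded continuous function $\psi$, and $C,\varepsilon>0$. There is a deterministic algorithm, polynomial in $n$, $M$ and the bit length of the tables, with the following property. If the link costs are 0-elastic with constant $C$ and some interpretation has finite length, it returns $\hat\sigma$ with*

$$L^\psi(\hat\sigma)\le\min_\sigma L^\psi(\sigma)+\varepsilon n.$$

**Proof.** Let $A$ be an integer bound on $|\psi|$. Put $\eta=\varepsilon/6$, and take $k$ and a rational $\delta$ from the definition. Fix a finite rational $\delta/4$-net of the sphere of relative coordinates.

A *sketch* of depth 0 is a rule. A sketch of depth $i\ge1$ is a rule together with, for each of its slots, a net point and a sketch of depth $i-1$. A shape *fits* a sketch of depth $k$ if, down to that depth, it has the same rules and its relative coordinates are within $\delta/2$ of the corresponding net points. Discard the sketches that no shape fits. For each remaining sketch $\theta$, continuity provides a rational number $\psi_\theta$ such that

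$$\psi\le\psi_\theta\le\psi+2\eta\quad\text{on all shapes that fit }\theta.$$

This finite table does not depend on $M$ or on the image.

Form a new grammar whose rules are these sketches, each with the mark and the number of slots of its top rule. A sketch may fill a slot of another only if its truncation to depth $k-1$ is the sketch specified for that slot. Its node cost is the old node cost plus $\psi_\theta$. If a slot has net point $\hat b$, its link cost is the old link cost plus the penalty

$$2Ak\,\min\Big\{1,\ \Big(\frac{4\,|b(g,h)-\hat b|}{\delta}-1\Big)^+\Big\}.$$

The penalty is a Lipschitz function of $b$. By (4), the new link costs are 0-elastic with a fixed constant. Write $L'$ for the new description length.

Given an old interpretation $\sigma$, give each link its nearest net point and each node the resulting sketch. No penalty is paid and every subtree fits its sketch. This gives a new interpretation with $L'\le L^\psi(\sigma)+4\eta n$.

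Conversely, take a new interpretation of finite length. Each link receives a net point from its mother's sketch. By the compatibility condition and induction on depth, the sketch at every node consists of the actual rules and these net points, down to depth $k$. Call a link *bad* if its relative coordinates are more than $\delta/2$ from its net point. At a node with no bad link within depth $k$, we have $\psi\le\psi_\theta$. At any other node, $\psi\le\psi_\theta+2A$. A bad link affects at most $k$ nodes and pays $2Ak$. So forgetting the sketches gives an old interpretation with $L^\psi\le L'$.

Apply Theorem 3.1 to the new grammar, with accuracy $\eta$. The total loss is at most $4\eta n+2\eta n=\varepsilon n$. $\square$

### 6.2 Shortest Networks

Fix a grammar, together with a specification of which rules may fill which slots and which may be roots. (This is a finite tree automaton.) Given $n$ marked points in the plane, a *network* is a single tree obeying the specification, whose marked nodes are exactly the given points. Its unmarked nodes may lie anywhere. Its length is the total Euclidean length of its links, which are allowed to cross.

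**Corollary 6.2** *For every fixed specification and fixed $\varepsilon>0$, a network within a factor $1+\varepsilon$ of the shortest can be found in polynomial time, for points with rational coordinates, whenever a network exists.*

**Proof.** To force a single tree, give one input point a fresh mark. Refine the rules so that they record, for each slot, whether the subtree contains this point. Allow as roots only rules whose tree contains it.

Assume $\varepsilon\le1$. If all points coincide, apply Theorem 3.1 with $M=1$. Otherwise let $M$ be the least power of two with $M-1\ge n/\varepsilon$, and rescale so that a smallest enclosing axis-parallel square is $[0,M-1]^2$. The optimal length $\ell^*$ is then at least $n/\varepsilon$. Projection onto this square lengthens no link, so some optimal network lies in it.

Round the points to the grid and allow only scale one. Take node costs in $\{0,\infty\}$, and let the link cost be the Euclidean distance rounded up to an integer. This cost is 1-elastic with $C=3$. Rounding an optimal network gives an interpretation $\sigma$ with $L(\sigma)\le\ell^*+5n$ and $\sum d\le L(\sigma)+4n$.

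Apply Theorem 3.1 and move the points back, which adds at most $3n$. The resulting length is at most

$$(1+\varepsilon)(\ell^*+5n)+4\varepsilon n+3n\le(1+18\varepsilon)\,\ell^*.$$

Now replace $\varepsilon$ by $\varepsilon/18$. $\square$

**Remarks.**

1. For spanning trees of maximum degree $D\ge2$, root the tree at a leaf and use marked rules with $0,\dots,D-1$ slots.

2. For tours whose sequence of marks must belong to a fixed regular language, let the rules be the transitions of an automaton, each with one slot. To close the tour, give the starting point a special mark, add a copy of it with an end mark, and try every starting point. Alternation of colors is a regular constraint. So is pickup and delivery of unit items of a fixed number of kinds by a vehicle of fixed capacity.

### 6.3 Stiff Links

The condition $p\le1$ was used only in Proposition 4.2(b). It cannot be relaxed. For $p>1$, the link cost $\lceil d^p\rceil$ is $p$-elastic with constant $p+1$, and when node costs are nonnegative the conclusion (3) would give a factor $1+\varepsilon$.

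**Theorem 6.3** *There is a fixed grammar, with node costs in $\{0,\infty\}$, such that the following holds for every rational $p>1$. Unless P = NP, no algorithm polynomial in $n$ and $M$ approximates the minimum of $L$ within any constant factor when the link cost is $\lceil d^p\rceil$.*

**Proof.** The marks are $\mathsf j$ (junction), $\mathsf v$ (vertical), $\mathsf h$ (horizontal) and $\mathsf e$ (end). Write $Y\to a(Y_1,\dots,Y_k)$ for a rule with label $Y$ and mark $a$ whose slots accept the labels $Y_1,\dots,Y_k$. The rules are

$$\begin{aligned}
Y_3&\to\mathsf j(H,Y_2), & Y_2&\to\mathsf v(Y_2)\mid\mathsf j(H,Y_1), & Y_1&\to\mathsf v(Y_1)\mid\mathsf j(H),\\
H&\to\mathsf h(H)\mid\mathsf e, & F&\to\mathsf j\mid\mathsf v\mid\mathsf h.
\end{aligned}$$

Only $Y_3$ and $F$ may be roots, and all permitted nodes cost zero.

We reduce from exact cover by 3-sets, which is NP-complete ([13]). Let there be at most $N$ elements $i=1,2,\dots$ and at most $N$ triples $S_1,S_2,\dots$. Given an integer spacing $\lambda\ge2$, form an image as follows:

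- for each element $i$, put $\mathsf e$ at $(0,i\lambda)$ and $\mathsf h$ at $(x,i\lambda)$ for $1\le x\le N\lambda$;
- for each triple $S_k$, put $\mathsf v$ at $(k\lambda,y)$ for $1\le y\le N\lambda$;
- put $\mathsf j$ at $(k\lambda,i\lambda)$ whenever $i\in S_k$.

Then $n\le6N^2\lambda$, and we may take $M\le2N\lambda$.

Suppose that there is an exact cover. For each chosen triple, start at the lowest junction of its column and climb by unit steps through the other two. From each junction, send a branch to the left by unit steps until it reaches $\mathsf e$. Leave all other points as objects of type $F$. Every link has span 3, so $L\le6N^2\lambda\lceil3^p\rceil$.

Conversely, suppose that $L(\sigma)<\lambda^p$. Then every link joins points less than $\lambda$ apart. The nodes of an object labeled $Y_3$, $Y_2$ or $Y_1$ therefore stay in one column, and they use all three of its junctions. Each branch labeled $H$ stays in the row of its junction and ends at that row's $\mathsf e$. Every $\mathsf e$ is used exactly once, and none can stand alone. So the columns used form an exact cover.

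Given a factor $\kappa$, choose $\lambda$ with $\lambda^{p-1}>6\kappa N^2\lceil3^p\rceil$. This can be done with $\lambda$ polynomial in $N$, and a $\kappa$-approximation then decides whether an exact cover exists. $\square$

The proof works equally well if the forbidden roots cost $\lambda^p$ instead of $\infty$. It does not apply when every part can stand alone for $O(\log M)$ bits, and that case is not settled here for stiff links or for hard thresholds.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45:753–782, 1998.

[2] S. Arora and K. Chang. Approximation schemes for degree-restricted MST and red–blue separation problems. *Algorithmica*, 40:189–210, 2004.

[3] M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2:295–317, 1967.

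[4] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243:86–111, 2015.

[5] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42:67–90, 1995.

[6] P. Chalasani and R. Motwani. Approximating capacitated routing and delivery problems. *SIAM Journal on Computing*, 28:2133–2149, 1999.

[7] T. M. Chan. Euclidean bounded-degree spanning tree ratios. *Discrete & Computational Geometry*, 32:177–194, 2004.

[8] J. Chua and P. F. Felzenszwalb. Scene grammars, factor graphs, and belief propagation. *Journal of the ACM*, 67(4), 2020.

[9] A. Das and C. Mathieu. A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. *Algorithmica*, 73:115–142, 2015.

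[10] D. Eppstein, M. T. Goodrich, J. Jorgensen, and M. R. Torres. Geometric fingerprint recognition via oriented point-set pattern matching. arXiv:1808.00561, 2018.

[11] J. Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. *Fundamenta Informaticae*, 31:13–25, 1997.

[12] P. F. Felzenszwalb and D. P. Huttenlocher. Pictorial structures for object recognition. *International Journal of Computer Vision*, 61:55–79, 2005.

[13] M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

[14] S. Geman, D. F. Potter, and Z. Chi. Composition systems. *Quarterly of Applied Mathematics*, 60:707–736, 2002.

[15] A. Itai, C. H. Papadimitriou, and J. L. Szwarcfiter. Hamilton paths in grid graphs. *SIAM Journal on Computing*, 11:676–686, 1982.

[16] Y. Jin and S. Geman. Context and hierarchy in a probabilistic image model. In *Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition*, 2006.

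[17] S. Kisfaludi-Bak, J. Nederlof, and K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2021.

[18] R. Krauthgamer and J. R. Lee. Algorithms on negatively curved spaces. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2006.

[19] J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions: a simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. *SIAM Journal on Computing*, 28:1298–1309, 1999.

[20] Z. Tu, X. Chen, A. L. Yuille, and S.-C. Zhu. Image parsing: unifying segmentation, detection, and recognition. *International Journal of Computer Vision*, 63:113–140, 2005.
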